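# A Short Proof of Linear Convergence for Covariance Selection over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance selection estimates a structured precision matrix by penalized Gaussian maximum likelihood. For samples scattered over a network with no coordinator, Xia, Li, Sun, and Zhao (2025) introduced the algorithm NetGGM. They proved that it converges linearly from every positive definite initialization, although none of its steps enforces positive definiteness. Their proof first confines the iterates to a compact set and then derives the rate from a small-gain analysis of four coupled sequences. In this paper, we obtain both conclusions from one scalar inequality, which contracts a potential by a fixed factor at each iteration. The proof is self-contained and needs only one parameter condition, on the ratio of the step size to the proximal parameter. It also covers general convex regularizers and inexact proximal steps.

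## 1 INTRODUCTION

The zeros of a Gaussian precision matrix encode conditional independence, and estimating a precision matrix with such structure is known as covariance selection (Dempster, 1972). The usual estimator minimizes the negative log-likelihood plus an $\ell_1$ penalty (Banerjee et al., 2008; Friedman et al., 2008). When the samples belong to agents who cannot pool them, this estimator must be computed through exchanges between neighbors.

NetGGM (Xia et al., 2025) does so by combining soft thresholding with gradient tracking. The main result of that paper, its Theorem 5, states that all local estimates converge R-linearly to the centralized estimator. Standard theory does not apply directly, because the curvature of the log-determinant blows up at the boundary of the positive definite cone and vanishes at infinity. Moreover, a thresholding step may leave the cone.

In this paper, we give a short proof of that theorem. Our contributions are as follows:

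- We treat the tracking error as an inexactness in the centralized proximal subproblem. One estimate then contracts the objective gap and also pays for the disagreement created by the step. No recursion for the distance to the optimum and no small-gain argument are needed.
- We show that the same estimate forces positive definiteness, by applying it at the point where a step would leave the region of smoothness. No preliminary bounds on tracking variables, subgradients, or step lengths are needed.
- We obtain the theorem for every proximal parameter $\tau>0$ and step size $\alpha\in(0,1]$ such that $\alpha/\tau$ is below one threshold. The extension to inexact steps, Theorem 6 of Xia et al. (2025), follows by summing a geometric series.

## 2 RELATED WORK

**Analysis of NetGGM.** The only earlier proof of the theorem known to us is the original one (Xia et al., 2025, Appendices B–D). It bounds the tracking variables and the step lengths, and then shows that a potential is nonincreasing. Next it derives a second recursion for the distance to the optimum and a second bound on the steps. It closes the resulting system with the small-gain technique of Nedić et al. (2017). Appendix E of that paper repeats the program for inexact steps. We keep its idea of working on a level set of a potential built from local objective values and disagreement, but we use none of its results.

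**Gradient tracking.** NetGGM belongs to the NEXT/SONATA family (Di Lorenzo and Scutari, 2016; Sun et al., 2022). The analysis closest to ours is that of Sun et al. (2022), who control the summed objective gap by a small-gain argument, assuming uniform curvature bounds on the feasible set. The elementary disagreement estimates rederived in our Lemma 3 come from that work. Tian et al. (2022) treat inexact subproblems. Chen et al. (2024) combine a decreasing potential of the same type as ours with the Kurdyka–Łojasiewicz property, for globally smooth losses on sufficiently well connected networks.

Short contraction proofs are known under global smoothness, both for a different proximal method (Alghunaim et al., 2019) and for gradient tracking without a regularizer (e.g., Alghunaim, 2026). Chen et al. (2026) allow locally smooth losses that are finite everywhere, using a different algorithm with backtracking. None of these results keeps the NetGGM iterates inside the cone.

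**Centralized methods.** Rolfs et al. (2012) proved linear convergence of centralized proximal gradient descent for covariance selection. We borrow three other ideas from the centralized literature. Testing the proximal model on the segment toward the optimum is a device of Nesterov (2013), and it yields a form of the proximal Polyak–Łojasiewicz inequality (Karimi et al., 2016). Gradient errors and proximal errors are analyzed together by Schmidt et al. (2011). Continuity arguments that confine a descent method to a level set are classical; see Fatkhullin and Polyak (2021) for such confinement on an open matrix domain. Our contribution is to combine these ideas in one estimate that remains usable when individual objective values increase.

## 3 PROBLEM FORMULATION

We adopt the setting of Xia et al. (2025). Throughout, $\mathbb S^d$ is the space of symmetric $d\times d$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$.

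### 3.1 Network Topology

The agents $1,\dots,m$ are the vertices of a fixed undirected graph. The weight matrix $W$ has $W_{ij}>0$ if $i=j$ or if $i$ and $j$ are adjacent, and $W_{ij}=0$ otherwise. It need not be symmetric.

**Assumption 1.** *Any two agents are joined by a path.*

**Assumption 2.** *Every row and every column of $W$ sums to one.*

These assumptions give $\rho:=\|W-\frac1m\mathbf 1\mathbf 1^\top\|_2<1$ (see Appendix A).

### 3.2 The Optimization Problem

Agent $i$ holds $n_i$ samples with sample covariance $S_i\succeq0$. With $N=\sum_i n_i$, the problem is

$$
\min_{\Theta\succ0}\ U(\Theta)=F(\Theta)+G(\Theta),\qquad F=\sum_{i=1}^m f_i,\qquad f_i(\Theta)=\frac{n_i}{N}\big(\langle S_i,\Theta\rangle-\log\det\Theta\big). \tag{1}
$$

Until Section 6, $G(\Theta)=\lambda\sum_{j,l}|\Theta_{jl}|$ with $\lambda>0$. We set $F=U=+\infty$ outside the positive definite cone.

**Lemma 1.** *The sublevel sets of $U$ are compact convex sets of positive definite matrices, and $U$ has a unique minimizer $\hat\Theta$.*

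We write $u=U-U(\hat\Theta)\ge0$ for the objective gap.

## 4 THE NETGGM ALGORITHM

The parameters are $\tau>0$ and $\alpha\in(0,1]$. Agent $i$ starts from any $\Theta_i^0\succ0$ and sets $Y_i^0=\nabla f_i(\Theta_i^0)$, where $\nabla f_i(\Theta)=\frac{n_i}{N}(S_i-\Theta^{-1})$.

**Local optimization.** Agent $i$ sets $\Theta_i^{k+1/2}=\Theta_i^k+D_i^k$, where $D_i^k$ minimizes

$$
q_i^k(D)=\langle mY_i^k,D\rangle+\frac\tau2\|D\|^2+G(\Theta_i^k+D)-G(\Theta_i^k) \tag{2}
$$

over all of $\mathbb S^d$. For the $\ell_1$ penalty, $\Theta_i^{k+1/2}$ is the soft thresholding of $\Theta_i^k-\frac m\tau Y_i^k$ at level $\lambda/\tau$. More generally, we say that the step has *accuracy* $\varepsilon\ge0$ if $q_i^k(D_i^k)\le\min q_i^k+\varepsilon$. The main theorem concerns exact steps, for which $\varepsilon=0$.

**Information mixing.** The agents then compute

$$
\Theta_i^{k+1}=\sum_jW_{ij}\big(\Theta_j^k+\alpha D_j^k\big), \tag{3}
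$$

$$
Y_i^{k+1}=\sum_jW_{ij}\big(Y_j^k+\nabla f_j(\Theta_j^{k+1})-\nabla f_j(\Theta_j^k)\big). \tag{4}
$$

The listing in Xia et al. (2025) prints $n_1$ for $n_i$ in the initialization and omits the factor $n_j/N$ in (4). The version above is the one analyzed there, as equation (7) of that paper shows.

## 5 CONVERGENCE ANALYSIS

We first fix a level set and a potential, and then state the contraction from which the main theorem follows. All proofs are in the appendices.

**Local Properties.** Fix a number

$$
M\ge1+\sum_{i=1}^m u(\Theta_i^0),
$$

and let $\mathcal A=\{X\in\mathbb S^d: u(X)\le M\}$. By Lemma 1, there are $0<r<R$ such that

$$
rI\prec X\preceq RI\qquad\text{for all }X\in\mathcal A. \tag{5}
$$

The strictness of the lower bound will be used. Put

$$
L=\frac{m\max_i n_i}{Nr^2},\qquad \mu=\frac1{R^2},\qquad \gamma=\frac{1-\rho}2,
$$

and note that $\mu\le r^{-2}\le L$.

For a tuple $\mathbf X=(X_1,\dots,X_m)$ with mean $\bar X$, let $\mathbf X_\perp=(X_i-\bar X)_i$ and $\|\mathbf X\|^2=\sum_i\|X_i\|^2$. We measure all disagreement by the single number

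$$
E_k=m\|\mathbf Y^k_\perp\|+\frac{2L}\gamma\|\mathbf\Theta^k_\perp\|.
$$

The threshold $\eta$ and the potential $V_k$ are

$$
\eta=\frac{\gamma^2}{9L+2\gamma E_0^2},\qquad V_k=\sum_{i=1}^m u(\Theta_i^k)+\frac{2\eta}\gamma E_k^2. \tag{6}
$$

None of the constants above depends on $\alpha$ or $\tau$. The choice of $\eta$ matters only through its two immediate consequences

$$
\eta L\le\gamma^2/9,\qquad V_0\le M. \tag{7}
$$

Finally, set

$$
s=\min\{1,\mu/\tau\},\qquad z=1-\alpha s.
$$

If $\alpha\le\eta\tau$, then $\alpha s\le\eta\mu\le\eta L\le\gamma/2$, and so

$$
0<1-\gamma/2\le z<1. \tag{8}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tau>0$ and $\alpha\in(0,1]$ satisfy $\alpha\le\eta\tau$. Suppose that the iterates are defined up to index $k$, that the local steps at iteration $k$ have accuracy $\varepsilon$, and that $V_k+2\varepsilon\le M$. Then $\Theta_i^{k+1}\in\mathcal A$ for all $i$, and*

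$$
V_{k+1}\le zV_k+2m\varepsilon. \tag{9}
$$

*If $\tau\ge1/\eta$, then also $\Theta_i^{k+1/2}\in\mathcal A$ for all $i$.*

**Linear Convergence.** For exact steps, (9) preserves the hypothesis $V_k\le M$, so it can be iterated.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\Theta_1^0,\dots,\Theta_m^0\succ0$ be arbitrary. For all $\tau>0$ and $\alpha\in(0,1]$ with $\alpha\le\eta\tau$, NetGGM is well defined, every $\Theta_i^k$ is positive definite, and*

$$
\sum_{i=1}^m\|\Theta_i^k-\hat\Theta\|^2\le\frac{2M}\mu\,z^k\qquad\text{for all }k\ge0.
$$

*If $\tau\ge1/\eta$, then every $\Theta_i^{k+1/2}$ is positive definite as well.*

Theorem 5 of Xia et al. (2025) asserts a bound $A\underline z^k$ whenever $\tau$ is above a threshold and $\alpha$ is below a threshold $\bar\alpha_2$, both depending on the data, the initialization, and the network. Theorem 2 gives this with the threshold $1/\eta$ for $\tau$ and with $\bar\alpha_2=1$. It also gives it for any prescribed threshold $\underline\tau>0$, with $\bar\alpha_2=\min\{1,\eta\underline\tau\}$.

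Our constants are not those in the supplement of that paper. There the constants are given implicitly, since the weights of the potential involve eigenvalue bounds on one of its own level sets. Here the level set is fixed first.

**Complexity.** With $\alpha=1$ and $\tau=1/\eta$, we have $z=1-\mu\eta$. The summed squared error is then at most $\epsilon$ once

$$
k\ge\left(\frac{36L}{\mu(1-\rho)^2}+\frac{4E_0^2}{\mu(1-\rho)}\right)\log\frac{2M}{\mu\epsilon}.
$$

## 6 OTHER REGULARIZERS

The proof of Theorem 1 uses the penalty only through its convexity and Lemma 1. It therefore extends to other regularizers, including those that encode constraints.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $G:\mathbb S^d\to(-\infty,+\infty]$ be closed, convex, and finite at the initial points $\Theta_i^0\succ0$, and suppose that (1) has a solution. Let the local steps at iteration $k$ have accuracy $c\bar\varepsilon^{\,k}$, where $c\ge0$ and $\bar\varepsilon\in(0,1)$. Define the constants of Section 5 with*

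$$
M=1+\sum_{i=1}^m u(\Theta_i^0)+\frac{2mc}{1-\bar\varepsilon}.
$$

*Then, for all $\tau>0$ and $\alpha\in(0,1]$ with $\alpha\le\eta\tau$, the positive definiteness conclusions of Theorem 2 hold, and*

$$
\sum_{i=1}^m\|\Theta_i^k-\hat\Theta\|^2\le\frac2\mu\Big(Mz^k+2mc\sum_{l=0}^{k-1}z^{k-1-l}\bar\varepsilon^{\,l}\Big)\qquad\text{for all }k\ge0.
$$

The last sum is at most $\max\{z,\bar\varepsilon\}^k/|z-\bar\varepsilon|$, where we first increase $z$ slightly if $z=\bar\varepsilon$. The convergence is thus R-linear. This recovers Theorem 6 of Xia et al. (2025) without its additional smallness condition on the errors.

## 7 CONCLUSIONS AND FUTURE WORK

We have derived positive definiteness, consensus, and linear convergence of NetGGM from one contraction inequality, for both exact and inexact steps. The threshold $\eta$ depends on worst-case curvature over a level set and may be conservative. It would be useful to find a rule by which the agents can enlarge their steps using local information while preserving (9).

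## References

S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.

S. A. Alghunaim, K. Yuan, and A. H. Sayed. A linearly convergent proximal gradient algorithm for decentralized optimization. *NeurIPS*, 2019.

O. Banerjee, L. El Ghaoui, and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research*, 9:485–516, 2008.

X. Chen, T. Cao, and G. Scutari. Enhancing convergence of decentralized gradient tracking under the KL property. arXiv:2412.09556, 2024.

X. Chen, I. Kuruzov, and G. Scutari. Adaptive decentralized composite optimization via three-operator splitting. arXiv:2602.17545, 2026.

A. P. Dempster. Covariance selection. *Biometrics*, 28(1):157–175, 1972.

P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Transactions on Signal and Information Processing over Networks*, 2(2):120–136, 2016.

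I. Fatkhullin and B. Polyak. Optimizing static linear feedback: Gradient method. *SIAM Journal on Control and Optimization*, 59(5), 2021. arXiv:2004.09875.

J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9(3):432–441, 2008.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633, 2017.

Yu. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

B. Rolfs, B. Rajaratnam, D. Guillot, I. Wong, and A. Maleki. Iterative thresholding algorithm for sparse inverse covariance estimation. *NeurIPS*, 2012.

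M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

Y. Sun, G. Scutari, and A. Daneshmand. Distributed optimization based on gradient tracking revisited: Enhancing convergence rate via surrogation. *SIAM Journal on Optimization*, 32(2):354–385, 2022.

Y. Tian, G. Scutari, T. Cao, and A. Gasnikov. Acceleration in distributed optimization under similarity. *AISTATS*, 2022. arXiv:2110.12347.

W. Xia, F. Li, Y. Sun, and Z. Zhao. Covariance selection over networks. *AISTATS*, PMLR 258:3385–3393, 2025.

# Supplementary Materials

## A NOTATIONS AND ELEMENTARY FACTS

We write $(W\mathbf X)_i=\sum_jW_{ij}X_j$. The damped step and the tracking error of agent $i$ are

$$
Z_i^k=\alpha D_i^k,\qquad \Delta_i^k=\nabla F(\Theta_i^k)-mY_i^k.
$$

**Mixing.** For $x\in\mathbb R^m$, Assumption 2 gives

$$
\|x\|^2-\|Wx\|^2=\sum_{i,j}W_{ij}\big(x_j-(Wx)_i\big)^2.
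$$

The right side vanishes only if $x$ is constant on every neighborhood, and hence constant by Assumption 1. Thus $\|W\|_2\le1$, and the norm of $W$ on $\mathbf 1^\perp$, which equals $\rho$, is less than one. Applying this entry by entry gives

$$
\|W\mathbf X\|\le\|\mathbf X\|,\qquad \|(W\mathbf X)_\perp\|\le\rho\|\mathbf X_\perp\|,\qquad \|W\mathbf X-\mathbf X\|\le2\|\mathbf X_\perp\|. \tag{10}
$$

**Proof of Lemma 1.** If $X\succ0$ has eigenvalues $x_1,\dots,x_d$, then $\langle S_i,X\rangle\ge0$ and $G(X)\ge\lambda\operatorname{tr}X$. Hence $U(X)\ge\sum_j(\lambda x_j-\log x_j)$. Each summand is bounded below and tends to $+\infty$ as $x_j\to0$ or $x_j\to\infty$. On a sublevel set, the eigenvalues therefore lie in a compact subinterval of $(0,\infty)$. The claims follow because $U$ is continuous and strictly convex on the cone. $\square$

**Curvature.** The identity $X^{-1}-P^{-1}=X^{-1}(P-X)P^{-1}$ shows that $\nabla F$ and every $m\nabla f_i$ are $L$-Lipschitz on the convex set $\{X\succeq rI\}$.

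For $X\in\mathcal A$, the Hessian satisfies

$$
\nabla^2F(X)[H,H]=\|X^{-1/2}HX^{-1/2}\|^2\ge\mu\|H\|^2.
$$

So $F$ and $U$ are $\mu$-strongly convex on $\mathcal A$. Since the minimizer $\hat\Theta$ lies in $\mathcal A$, it follows that

$$
u(X)\ge\frac\mu2\|X-\hat\Theta\|^2\qquad\text{for all }X\in\mathcal A. \tag{11}
$$

## B PROOF OF THEOREM 1

We prove one lemma for local optimization and one for information mixing, and then add the two estimates.

**Lemma 2.** *Fix $i$ and $k$, and write $X=\Theta_i^k$, $D=D_i^k$, and $\Delta=\Delta_i^k$. Suppose that the step has accuracy $\varepsilon$ and that $u(X)+\eta\|\Delta\|^2+2\varepsilon\le M$. Then, for every $a$ with $0<a\le\min\{1,\eta\tau\}$,*

$$
u(X+aD)+\frac{\|aD\|^2}{4\eta}\le(1-as)\,u(X)+\eta\|\Delta\|^2+2\varepsilon. \tag{12}
$$

*In particular, $X+aD\in\mathcal A$.*

*Proof.* The hypothesis gives $X\in\mathcal A$. Let $q=q_i^k$ and $Q=q+\langle\Delta,\cdot\rangle$. Thus $Q$ is the model (2) with the true gradient $\nabla F(X)$ in place of $mY_i^k$.

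Consider the trial step $H=s(\hat\Theta-X)$. The convexity of $G$, the bounds $s\le1$ and $\tau s\le\mu$, and the strong convexity of $F$ on $\mathcal A$ give

$$
Q(H)\le s\Big(\langle\nabla F(X),\hat\Theta-X\rangle+\frac\mu2\|\hat\Theta-X\|^2+G(\hat\Theta)-G(X)\Big)\le-s\,u(X).
$$

The actual step does almost as well. Since $q$ is $\tau$-strongly convex,

$$
q(D)-\varepsilon\le q\Big(\frac{D+H}2\Big)\le\frac{q(D)+q(H)}2-\frac\tau8\|D-H\|^2.
$$

Rearranging and using Young's inequality, we obtain

$$
Q(D)\le Q(H)+\langle\Delta,D-H\rangle-\frac\tau4\|D-H\|^2+2\varepsilon\le-s\,u(X)+\frac{\|\Delta\|^2}\tau+2\varepsilon. \tag{13}
$$

Suppose first that $X+aD\succeq rI$. Then $\nabla F$ is $L$-Lipschitz on the segment from $X$ to $X+aD$. Together with the convexity of $G$, this yields

$$
\begin{aligned}
u(X+aD)&\le u(X)+a\big(\langle\nabla F(X),D\rangle+G(X+D)-G(X)\big)+\frac L2\|aD\|^2\\
&=u(X)+aQ(D)-\frac12\Big(\frac\tau a-L\Big)\|aD\|^2.
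\end{aligned}
$$

We have $\tau/a\ge1/\eta$, and $L\le1/(2\eta)$ by (7), so $\frac12(\tau/a-L)\ge1/(4\eta)$. Inserting (13) and using $a/\tau\le\eta$ and $a\le1$ proves (12) in this case.

Suppose now that $X+aD\not\succeq rI$. Since $X\succ rI$, continuity gives $a'\in(0,a)$ with $\lambda_{\min}(X+a'D)=r$. The first case applies to $a'$ and shows that $u(X+a'D)\le M$. Then $X+a'D\succ rI$ by (5), a contradiction. So only the first case occurs. $\square$

**Lemma 3.** *If all $\Theta_i^k$ lie in $\mathcal A$, then $\|\mathbf\Delta^k\|\le E_k$. If all $\Theta_i^{k+1}$ also lie in $\mathcal A$, then*

$$
E_{k+1}^2\le(1-\gamma)E_k^2+\frac{9L^2}{\gamma^3}\|\mathbf Z^k\|^2. \tag{14}
$$

*Proof.* Write $e_k=\|\mathbf\Theta_\perp^k\|$ and $y_k=m\|\mathbf Y_\perp^k\|$, so that $E_k=y_k+2Le_k/\gamma$. Summing (4) over $i$ and using the initialization shows by induction that $m\bar Y^k=\sum_j\nabla f_j(\Theta_j^k)$. Therefore

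$$
\Delta_i^k=\big[\nabla F(\Theta_i^k)-\nabla F(\bar\Theta^k)\big]+\sum_j\big[\nabla f_j(\bar\Theta^k)-\nabla f_j(\Theta_j^k)\big]+m\big[\bar Y^k-Y_i^k\big].
$$

For each $i$, the middle term has norm at most $\frac Lm\sum_j\|\Theta_j^k-\bar\Theta^k\|\le Le_k/\sqrt m$. As tuples indexed by $i$, the three terms thus have norms at most $Le_k$, $Le_k$, and $y_k$. Hence $\|\mathbf\Delta^k\|\le2Le_k+y_k\le E_k$.

Next, (3) and (10) give $\|\mathbf\Theta^{k+1}-\mathbf\Theta^k\|\le2e_k+\|\mathbf Z^k\|$. Applying the middle inequality of (10) to (3) and (4), we get

$$
e_{k+1}\le\rho e_k+\|\mathbf Z^k\|,\qquad y_{k+1}\le\rho y_k+2Le_k+L\|\mathbf Z^k\|.
$$

Since $\rho+\gamma=1-\gamma$ and $\gamma\le1$, these combine to

$$
E_{k+1}\le\rho y_k+(\rho+\gamma)\frac{2L}\gamma e_k+\frac{3L}\gamma\|\mathbf Z^k\|\le(1-\gamma)E_k+\gamma\cdot\frac{3L}{\gamma^2}\|\mathbf Z^k\|.
$$

The convexity of $t\mapsto t^2$ now gives (14). $\square$

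*Proof of Theorem 1.* Since $u\ge0$ and $V_k\le M$, every $\Theta_i^k$ lies in $\mathcal A$. By the first part of Lemma 3,

$$
u(\Theta_i^k)+\eta\|\Delta_i^k\|^2+2\varepsilon\le V_k+2\varepsilon\le M,
$$

so Lemma 2 applies to every agent. Taking $a=\alpha$ gives $\Theta_i^k+Z_i^k\in\mathcal A$. Then $\Theta_i^{k+1}\in\mathcal A$ by convexity, and so (4) is well defined. If $\tau\ge1/\eta$, we may also take $a=1$, which gives $\Theta_i^{k+1/2}\in\mathcal A$.

Jensen's inequality, Assumption 2, and (12) yield

$$
\sum_iu(\Theta_i^{k+1})\le\sum_iu(\Theta_i^k+Z_i^k)\le z\sum_iu(\Theta_i^k)+\eta E_k^2-\frac{\|\mathbf Z^k\|^2}{4\eta}+2m\varepsilon.
$$

Adding $2\eta/\gamma$ times (14), we obtain

$$
V_{k+1}\le z\sum_iu(\Theta_i^k)+\Big(1-\frac\gamma2\Big)\frac{2\eta}\gamma E_k^2-\frac1{4\eta}\Big(1-\frac{72\eta^2L^2}{\gamma^4}\Big)\|\mathbf Z^k\|^2+2m\varepsilon.
$$

By (7), $72\eta^2L^2/\gamma^4\le72/81$, so the term in $\mathbf Z^k$ is nonpositive. By (8), $1-\gamma/2\le z$. This proves (9). $\square$

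## C PROOF OF THEOREM 2

We have $V_0\le M$ by (7). By induction, Theorem 1 with $\varepsilon=0$ shows that all iterates are defined, that $\Theta_i^k\in\mathcal A$, and that $V_k\le Mz^k$. If $\tau\ge1/\eta$, it also gives $\Theta_i^{k+1/2}\in\mathcal A$. Positive definiteness follows from (5), and (11) gives

$$
\sum_i\|\Theta_i^k-\hat\Theta\|^2\le\frac2\mu V_k\le\frac{2M}\mu z^k.\qquad\square
$$

## D PROOF OF THEOREM 3

We first check that Lemma 1 still holds. The function $U$ is closed, proper, and strictly convex on its domain, so its set of minimizers is a single point. If one sublevel set of a closed proper convex function on a Euclidean space is nonempty and bounded, then all of them are bounded (Rockafellar, 1970, Corollary 8.7.1). The sublevel sets of $U$ are therefore compact, and they lie in the cone because $U=+\infty$ outside it. Hence (11) and Theorem 1 hold with the same proofs.

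We claim that the iterates are defined and that

$$
V_k\le z^kV_0+2mc\sum_{l=0}^{k-1}z^{k-1-l}\bar\varepsilon^{\,l} \tag{15}
$$

for all $k$. This is trivial for $k=0$. If it holds for $k$, then $V_0\le1+\sum_iu(\Theta_i^0)$, which follows from (6), gives

$$
V_k+2c\bar\varepsilon^{\,k}\le V_0+2mc\sum_{l=0}^k\bar\varepsilon^{\,l}\le M.
$$

Theorem 1 with $\varepsilon=c\bar\varepsilon^{\,k}$ then gives (15) for $k+1$, together with the positive definiteness conclusions. Combining (15) with (11) and $V_0\le M$ completes the proof. $\square$
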